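# An Adaptive Exchange Algorithm for Rational Approximation in One Variable with a Doubly Logarithmic Number of Steps

Claude

*Autonomous unpublished manuscript*

A quantitative form of the termination theorem of Kaufman, McCormick, and Taylor is obtained for rational approximation in one real variable. The approximants are quotients of polynomials, subject to range constraints, to an a priori bound on their values, and to a lower bound $\eta$ on their denominators. For a fixed domain, fixed degrees, and fixed tolerances, an exchange algorithm is shown to find a nearly best approximation after $O(\log\log(1/\eta))$ searches of the data. On $N$ equally spaced points the bound $\eta$ can be dropped, and $O(\log\log N)$ searches suffice. The estimate in $\eta$ extends to analytic basis functions on an interval. Examples show that these orders are optimal for deterministic methods once quadratic denominators are allowed, and that order $\log(1/\eta)$ is necessary in two variables. Only searches are counted; the work between them is exponential in the number of coefficients.

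## 1. Introduction

The differential-correction algorithm of Cheney and Loeb [5], whose global convergence was proved by Barrodale, Powell, and Roberts [2], solves linear programs with constraints at every data point. To handle large sets, Kaufman, McCormick, and Taylor [9] applied it to small subsets, revising the subset after each search of the data for points of large error. They proved that this process terminates at a nearly best approximation, although the subproblems are solved inexactly and points are sometimes discarded. Their theorems require a lower bound $\eta>0$ on the denominators and give no estimate of the number of searches. As we shall see, their hypotheses allow this number to be of order $\eta^{-1/2}$.

Later work gives rates under further assumptions. Gugat [7] obtained superlinear convergence for a Newton variant of differential correction with constrained denominators. Seidel and Küfer [14] obtained local quadratic convergence for an adaptive discretization method, and Oustry and Cerulli [12] obtained a global rate for inexact searches when the objective is strongly convex. The best worst-case counts known to us for the present problem are logarithmic. For fixed bounded bases and fixed tolerances, cutting-plane methods [11, 15] need $O(\log(1/\eta))$ searches. On $N$ points, Clarkson's method [6] needs an expected $O(\log N)$ scans.

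In this paper we show that, in one variable, each of these logarithms can be replaced by its own logarithm. We assume that a bound on the values of the approximants is known. No continuity of the data or compactness of the domain is needed, and a search may return any point where the error is too large. The dependence on the number of coefficients is essentially quadratic, whereas for cutting planes it is essentially linear. For a finite set without range constraints, we also obtain a doubly logarithmic count for the algorithm of [9] itself, by prescribing which nearly best approximation it uses on each subset.

The outer iteration is assembled from known ideas: cutting at a centerpoint [3], weighted majority [10], and predictors indexed by the times of their mistakes [4]. A related combination gives a logarithmic bound for a sorting problem in [1]. Our use of Helly's theorem for analytic bases follows Hanneke, Livni, and Moran [8]. The main new ingredient is Lemma 2. It exploits the fact that the position of a narrow feature of a rational function never has to be guessed. Until a search lands on the feature, it can be slightly misplaced without harm. Once a search lands on it, only its width and shape remain to be specified, and this takes $O(\log\log(1/\eta))$ digits.

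## 2. Notation and the Exchange Procedure

Let $X=G\cup L\cup U$, with $G\ne\varnothing$. Real functions $f$ and $W$ are given on $G$, $l$ on $L$, and $u$ on $U$. Let $\phi_1,\dots,\phi_n$ and $\psi_1,\dots,\psi_m$ each be linearly independent on $X$, and put $d=m+n$. A vector $z=(p,q)\in\mathbb R^d$ determines $P=\sum p_i\phi_i$, $Q=\sum q_i\psi_i$, and $R=P/Q$. By the *polynomial case* we mean $X\subseteq[-1,1]$, $\phi_i(x)=x^{i-1}$, and $\psi_i(x)=x^{i-1}$. The letter $C$ denotes absolute constants.

We assume $0<W\le1$, $|f|\le1$, and $0<\eta\le1/4$, and set
$$Z=\{z:|q_i|\le1\text{ for all }i\},\qquad 
\mathscr R_\eta=\{z\in Z:\ Q\ge\eta\text{ and }|P|\le Q\text{ on }X\}.$$
Let $\rho_\eta$ be the infimum of $\sup_G W|f-R|$ over those members of $\mathscr R_\eta$ with $R\ge l$ on $L$ and $R\le u$ on $U$. Define $\mathscr R_0$ and $\rho_0$ in the same way, with $Q>0$ in place of $Q\ge\eta$. We assume that the class under discussion has a member satisfying the range constraints, so its infimum is at most 2.

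The condition $|R|\le1$ is our a priori bound, after scaling. It is not imposed in [9]. However, if $L\cup U\subseteq G$ and $\inf W>0$, every approximation with error at most $\bar\rho$ is bounded by $\sup|f|+\bar\rho/\inf W$. Thus any strict upper estimate $\bar\rho$ of the minimal error supplies a suitable scale in that situation.

Fix tolerances $\beta,\delta\in(0,1]$ and $\gamma\ge0$. Call $z$ *$(\Delta,b)$-acceptable at $x$* if $Q(x)\ge\eta$ and
$$
\begin{aligned}
W(x)|f(x)Q(x)-P(x)|&\le(\Delta+b)Q(x)&&\text{if }x\in G,\\
P(x)&\ge(l(x)-b)Q(x)&&\text{if }x\in L,\\
P(x)&\le(u(x)+b)Q(x)&&\text{if }x\in U.
\end{aligned}
$$
For fixed $x,\Delta,b$, these vectors form a closed convex set.

A *search* with input $(z,\Delta)$ either returns a point where $z$ is not $(\Delta,\beta)$-acceptable, together with the data there, or *passes* $z$. It may pass $z$ only if $z$ is $(\Delta,\beta+\gamma)$-acceptable throughout $X$. If passing guarantees only a smaller positive lower bound for $Q$, as in [9, Theorem 3], our conclusions hold with that smaller bound for the output.

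A *rule* $e$ assigns a vector in $Z$ to every finite sequence of points of $X$, including the empty sequence. We say that $z$ *matches* $z^*$ at $x$ if
$$Q(x)\ge\eta,\qquad |R(x)-R^*(x)|\le\beta .$$
A finite family $\mathscr E$ of rules *$(T,J)$-tracks* a class if, for every $z^*$ in the class and every sequence $x_1,\dots,x_N$ in $X$ with $N\le T$, some $e\in\mathscr E$ has the following property: $e(x_1,\dots,x_{j-1})$ matches $z^*$ at $x_j$ for all but at most $J$ indices $j$.

We shall use the theorem of Rado [13] (see also [3]) that every finite weighted set in $\mathbb R^d$ has a *centerpoint*: every closed half-space containing this point carries at least $1/(d+1)$ of the weight. A centerpoint necessarily lies in the convex hull of the set.

Given $\mathscr E$ and $J$, the algorithm runs as follows. Call $\delta,2\delta,\dots,(\lfloor2/\delta\rfloor+1)\delta$ the *levels*, and give weight 1 to every pair $(e,\lambda)$ consisting of a rule and a level. The *history* is the sequence of points returned so far, and the *proposal* of a rule is its value on the history. Repeat the following steps while the total weight is at least $2^{-J}$.

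1. Let $\Delta$ be the least level such that the pairs with $\lambda\le\Delta$ carry at least half the weight. Let $z\in Z$ be a centerpoint of their weighted proposals, and search with $(z,\Delta)$.
2. If $z$ is passed, set to zero the weight of every pair with $\lambda\ge\Delta$.
3. If a point $x$ is returned, halve the weight of every pair with $\lambda\le\Delta$ whose proposal is not $(\Delta,\beta)$-acceptable at $x$. Then append $x$ to the history.

The output is the last vector passed.

## 3. Termination and Related Results

We first reduce the count of searches to the size of a tracking family, and then construct a small family in the polynomial case.

**Lemma 1.** *Let $(\mathscr R,\rho)$ be $(\mathscr R_\eta,\rho_\eta)$ or $(\mathscr R_0,\rho_0)$. Suppose $\mathscr E$ $(T,J)$-tracks $\mathscr R$ and*
$$T>4(d+1)\log\bigl(3\cdot2^J|\mathscr E|/\delta\bigr).\tag{1}$$
*Then the algorithm stops after at most $T$ searches. Its output has $Q\ge\eta$ on $X$ and satisfies*
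$$\sup_G W|f-R|\le\rho+\beta+\gamma+\delta,\qquad R\ge l-\beta-\gamma\ \text{ on }L,\qquad R\le u+\beta+\gamma\ \text{ on }U.\tag{2}$$

*Proof.* Step 2 removes at least half the weight. In Step 3, some closed half-space contains $z$ and contains no vector acceptable at $x$. Hence a fraction at least $1/(2(d+1))$ of the weight is halved. Each search therefore multiplies the total weight by at most $1-1/(4(d+1))$. The initial total is at most $3|\mathscr E|/\delta$, so (1) gives termination within $T$ searches.

Let $\lambda^*\le\rho+\delta$ be the least level exceeding $\rho$. Choose $z^*\in\mathscr R$ satisfying the range constraints with error at most $\lambda^*$, and a rule $e$ that tracks $z^*$ on the final history. A vector matching $z^*$ at $x$ is $(\Delta,\beta)$-acceptable there whenever $\Delta\ge\lambda^*$. Thus $(e,\lambda^*)$ is halved at most $J$ times. Its final weight is less than $2^{-J}$, so it was set to zero, and some vector was passed with $\Delta\le\lambda^*$. All later searches use smaller levels, and (2) follows. ∎

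**Lemma 2.** *In the polynomial case, let $B\ge1$ and let $T$ be a positive integer. There is a family $\mathscr E$, depending only on $m,n,\eta,\beta,B,T$, with*
$$\log|\mathscr E|\le Cd\log\Bigl(\frac{dT}{\beta}\log\frac B\eta\Bigr),$$
*which, for every nonempty $X\subseteq[-1,1]$, $(T,11d)$-tracks the members of $\mathscr R_\eta$ having all $|p_i|\le B$.*

*Proof.* Put $\kappa=\beta/(1000dT)$ and $\varepsilon=\beta/10$. Fix $z^*$ and $x_1,\dots,x_N$, where $1\le N\le T$. We shall associate with them a record drawn from a fixed finite list, and with each record a rule.

*Step 1. A preliminary perturbation.* Set
$$P=P^*+s(2+t^{n-1}),\qquad Q=Q^*+4\varepsilon\eta+s'(2+t^{m-1}),\qquad F=Q-(1+3\varepsilon)\eta .$$
Choose $s,s'\in[0,\kappa\eta]$ so that the coefficient of $t^{n-1}$ in $P$, the coefficient of $t^{m-1}$ in $Q$, and all the values $P(x_j)$ have modulus at least $\kappa^2\eta$. This is possible because each requirement excludes an interval of length at most $2\kappa^2\eta$. With $R=P/Q$, we have on $X$
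$$F\ge\varepsilon\eta,\qquad |R|\le1,\qquad |R-R^*|\le4\varepsilon+6\kappa.\tag{3}$$
The coefficients of $Q$ are bounded by $1+\varepsilon+\kappa$, and those of $P,Q,F$ by $2B$.

Put $K=4B/(\kappa^2\eta)$. Every complex zero $w$ of $P$, $Q$, or $F$ satisfies
$$K^{-d}\le|w-x_j|\le K\qquad(1\le j\le N).\tag{4}$$
The upper bound follows from Cauchy's bound for zeros. The lower bound follows by factoring the polynomial, whose modulus at $x_j$ is at least $\kappa^2\eta$.

*Step 2. The exceptional indices.* Put $H=Q+iP$. Call a complex number *marked* if it is a nonreal zero of $H$, or if it equals $b+i(b'-b)$ for a bounded component $[b,b']$, with $b<b'$, of $\{t\in\mathbb R:F(t)\le0\}$. There are at most $2d$ marked numbers.

We classify the indices in increasing order. At index $j$, let $A$ be the set of points with earlier exceptional indices, and let $D=\operatorname{dist}(x_j,A)$. Call $j$ *exceptional* if either

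(a) the component of $\{F>0\}$ containing $x_j$ does not meet $A$, or

(b) $A\ne\varnothing$ and some marked $w$ satisfies $|x_j-w|<\min(2\kappa D,\ \kappa^{-4}|\operatorname{Im}w|)$.

Otherwise call $j$ *ordinary*.

Case (a) occurs at most $m$ times. For a fixed marked $w$, let $r_1,r_2,\dots$ be its distances from the successive points satisfying (b) with this $w$. Then $r_{k+1}<2\kappa(r_k+r_{k+1})$, so $r_{k+1}<3\kappa r_k$. A sixth such point would have $r_6<243\kappa|\operatorname{Im}w|<|\operatorname{Im}w|$, which is impossible for a real point. Hence at most $m+10d\le11d$ indices are exceptional.

Choose $\sigma\in[\kappa,2\kappa]$ and $\tau\in[\kappa^4,2\kappa^4]$ such that, for every ordinary $j$ with its corresponding $D$, and every zero $w$ of $P,Q,F$, or $H$,
$$|x_j+\sigma D-w|\ge\kappa^2D,\qquad |x_j\pm\tau D-w|\ge\kappa^5D.\tag{5}$$
They can be taken from the arithmetic progressions starting at $\kappa$ and $\kappa^4$ with steps $3\kappa^2$ and $3\kappa^5$. Indeed, each progression has more than $1/(3\kappa)$ terms in its interval. Each is subject to at most $6dT$ inequalities, and an inequality excludes at most one term.

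*Step 3. The records.* Fix a set $\Gamma\subset\mathbb C$ such that every $\zeta$ with $|\zeta|\le2K$ lies within $\kappa^8\max(|\zeta|,K^{-d})$ of $\Gamma$. Covering dyadic annuli separately gives $|\Gamma|\le Cd\kappa^{-16}\log K$.

Take as vertices the exceptional points and the zeros of $P,Q,F$ in the closed upper half-plane, counted with multiplicity. There are at most $13d$ vertices. Form a Euclidean minimum spanning tree, orient its edges, and round each edge vector to a nearest member of $\Gamma$.

For an exceptional point $a$ and a zero vertex $w$, let $v(a,w)$ be the signed sum of the rounded vectors along the path from $a$ to $w$. If $w$ is real, take the real part of this sum. By minimality of the tree, no edge on the path is longer than $|w-a|$. Hence (4) gives
$$|v(a,w)-(w-a)|\le13d\kappa^8|w-a|\le\tfrac12\kappa^7|w-a|.\tag{6}$$

The *record* consists of the following items:

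- the exceptional indices;
- the tree and its rounded edge vectors, with each vertex identified as an exceptional index or as a real or nonreal zero of $P$, $Q$, or $F$;
- numbers $c_P,c_Q\in\operatorname{Re}\Gamma$ approximating the leading coefficients of $P,Q$ with relative error at most $\kappa^8$;
- the sign of the leading coefficient of $F$, and the numbers $\sigma,\tau$.

The positions of the points $x_j$ are not recorded. There are at most
$$(T+1)^{11d}(Cd)^{Cd}|\Gamma|^{13d+2}\kappa^{-2}$$
possible records, and the logarithm of this number satisfies the asserted bound.

*Step 4. The rule belonging to a record.* Given a history, let $A$ consist of its points whose indices are listed as exceptional. For each zero vertex $w$, choose $a\in A$ minimizing $|v(a,w)|$, and put $w^\circ=a+v(a,w)$. Treat zeros in the lower half-plane by conjugation. Let $F^\circ(t)=\pm\prod(t-w^\circ)$, where the product is over the zeros of $F$ and the sign is the recorded one.

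For each zero $w$ of $P$ or $Q$, put $D_w=\operatorname{dist}(w^\circ,A)$. Let $\xi_w=1$ if $F^\circ(\operatorname{Re}w^\circ+\sigma D_w)>0$, and $\xi_w=-1$ otherwise. Define
$$\hat w=w^\circ-\xi_w\tau D_w,\qquad \hat P=c_P\prod_{P(w)=0}(t-\hat w),\qquad \hat Q=c_Q\prod_{Q(w)=0}(t-\hat w).$$
These are real polynomials, computed from the record and the history alone. The rule proposes the coefficient vector of $(\hat P,\hat Q)/(1+2\varepsilon)$. If the prescription is undefined or does not give a member of $Z$, the rule proposes 0.

Now take the record constructed above and an ordinary index $j$. Write $x=x_j$, and note that $A\ne\varnothing$. By (6), the point $a$ selected for $w$ satisfies $|w-a|\le2\operatorname{dist}(w,A)$. Therefore
$$|w^\circ-w|\le\kappa^7\operatorname{dist}(w,A),\qquad |\hat w-w|\le3\kappa^4\operatorname{dist}(w,A).\tag{7}$$

We check that the prescription gives a member of $Z$. Let $\|S\|$ be the sum of the moduli of the coefficients of $S$. If $\deg S<m$ and $S(w)=0$, then
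$$\|S/(t-w)\|\le m\|S\|/\max(1,|w|).$$
This follows by synthetic division, starting from the highest coefficient if $|w|\le1$ and from the lowest otherwise. Since $\operatorname{dist}(w,A)\le2\max(1,|w|)$, replacing the zero $w$ by $\hat w$ changes $S$ by at most $6m\kappa^4\|S\|$. Changing the zeros and the leading coefficient of $Q$ one at a time, we obtain
$$\|\hat Q-Q\|\le\bigl((1+6m\kappa^4)^m-1\bigr)\,2m\le\kappa .$$
The coefficients of $\hat Q$ are thus bounded by $1+\varepsilon+2\kappa\le1+2\varepsilon$, as required.

*Step 5. The proposal matches $z^*$ at $x$.* Let $\xi=1$ if $F(x+\sigma D)>0$, and $\xi=-1$ otherwise. Put $y=x+\xi\tau D$. We establish three facts about $y$.

First,
$$F(y)>0.\tag{8}$$
Since (a) fails, $F$ is positive on $[x,x+D]$ or on $[x-D,x]$. If $\xi=-1$, the second alternative must hold, and (8) follows. Suppose that $\xi=1$ and $F(y)\le0$. The component $[b,b']$ of $\{F\le0\}$ containing $y$ then lies in $(x,x+\sigma D)$, and (5) gives $b'-b\ge2\kappa^5D>0$. The marked number $w=b+i(b'-b)$ satisfies
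$$|x-w|\le b'-x<2\kappa D\le\kappa^{-4}\operatorname{Im}w .$$
This is condition (b), a contradiction.

Second,
$$|R(y)-R(x)|\le16d\kappa.\tag{9}$$
Since $Q$ is positive at $x$ and $y$, we have $\arg H=\arctan R$ at both points. Consider the factors $(y-w)/(x-w)$ of $H(y)/H(x)$. If $w$ is real, the factor is real. If $|x-w|\ge\kappa^3D$, the factor is within $2\kappa$ of 1. In the remaining case, the failure of (b) and (5) give
$$|\operatorname{Im}w|\le\kappa^4|x-w|\le\kappa^7D\le\kappa^2|y-w|.$$
In every case the argument of the factor is within $4\kappa$ of a multiple of $\pi$. Thus $\arctan R(y)-\arctan R(x)$ is within $4d\kappa$ of a multiple of $\pi$. Its modulus is less than $3\pi/4$ by (3), so that multiple is zero. Both angles then lie in $[-1,1]$, where the derivative of the tangent is less than 4. This proves (9).

Third, every zero $w$ of $P$ or $Q$ satisfies
$$|(x-\hat w)-(y-w)|\le9\kappa|y-w|.\tag{10}$$

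*Case 1.* $r=|x-w|\ge\kappa^3D$. Then $\operatorname{dist}(w,A)\le r+D\le2\kappa^{-3}r$, so $|\hat w-w|\le6\kappa r$ by (7). Also $|y-x|\le2\kappa r$ and $|y-w|\ge(1-2\kappa)r$. These estimates give (10).

*Case 2.* $|x-w|<\kappa^3D$. By (7),
$$|w^\circ-w|\le2\kappa^7D,\qquad |D_w-D|\le|w^\circ-x|\le2\kappa^3D.$$
The real numbers $t_0=x+\sigma D$ and $t_1=\operatorname{Re}w^\circ+\sigma D_w$ therefore differ by at most $3\kappa^3D$. For each zero $b$ of $F$, (5) gives $D\le\kappa^{-2}|t_0-b|$, and hence $\operatorname{dist}(b,A)\le|t_0-b|+2D\le3\kappa^{-2}|t_0-b|$. It follows that
$$|(t_1-b^\circ)-(t_0-b)|\le(3\kappa+3\kappa^5)|t_0-b|<|t_0-b|.$$
Corresponding real factors of $F^\circ(t_1)$ and $F(t_0)$ thus have the same sign, and conjugate pairs contribute positive products to both. Hence $\xi_w=\xi$. The left side of (10) is then at most
$$|w-w^\circ|+\tau|D_w-D|\le6\kappa^7D\le6\kappa^2|y-w|,$$
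by (5). This proves (10).

Multiplying the factors and including the leading coefficients, we obtain
$$\hat P(x)=(1+\theta)P(y),\qquad \hat Q(x)=(1+\theta')Q(y),\qquad |\theta|,|\theta'|\le10d\kappa .$$
By (8), $\hat Q(x)\ge(1-10d\kappa)(1+3\varepsilon)\eta\ge(1+2\varepsilon)\eta$. By (3) and (9), $|R(y)|\le2$ and
$$|\hat P(x)/\hat Q(x)-R^*(x)|\le42d\kappa+16d\kappa+4\varepsilon+6\kappa\le\beta .$$
The proposal therefore matches $z^*$ at every ordinary index. ∎

**Theorem 3.** *In the polynomial case, choose $h\in(0,1]$ so that $X$ contains $n$ points at mutual distances at least $h$. With the rules of Lemma 2, the algorithm stops after at most*
$$Cd^2\log\Bigl(\frac d{\beta\delta}\log\frac1{h\eta}\Bigr)$$
*searches. Its output has $Q\ge\eta$ on $X$ and satisfies* (2) *with $\rho=\rho_\eta$.*

*Proof.* Members of $\mathscr R_\eta$ satisfy $|P|\le Q\le m$ on $X$. Lagrange interpolation gives $|p_i|\le B=mn(2/h)^{n-1}$, so Lemma 2 applies to the whole class. Let $\Theta\ge1$ be the outer logarithm in the statement, and take $T=\lceil C_1d^2\Theta\rceil$. The right side of (1) is at most $Cd^2(\Theta+\log T)$. This is less than $T$ if the absolute constant $C_1$ is large enough, and Lemma 1 applies. ∎

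For $X=[-1,1]$ one may take $h=1/n$. Apart from $h$, the algorithm uses nothing about $X$ or the data except what the searches return. On a finite set it can also compete with approximations whose denominators are merely positive.

**Theorem 4.** *In the polynomial case, suppose $X$ is finite and all its points are at mutual distances at least $h$, where $0<h\le1$. There are a value of $\eta$ and a family of rules, depending only on $m,n,h,\beta,\delta$, for which the algorithm stops after at most*
$$Cd^2\log\Bigl(\frac d{\beta\delta}\log\frac4h\Bigr)$$
*searches. Its output has $Q>0$ on $X$ and satisfies* (2) *with $\rho=\rho_0$.*

*Proof.* Put $\alpha=\beta/4$, $\mu=(h/9)^d/(3d)$, and $\eta=h^{d^2}(\alpha\mu)^d/d!$. We show that every $R^*$ from $\mathscr R_0$ is within $\beta/2$, on $X$, of a function from $\mathscr R_\eta$.

Let $y_x=(1-\alpha)R^*(x)$. Choose $a_x\in[y_x-\alpha,y_x]$ and $b_x\in[y_x,y_x+\alpha]$ independently and uniformly at random. The polyhedron
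$$Q(x)\ge1,\qquad a_xQ(x)\le P(x)\le b_xQ(x)\qquad(x\in X)$$
contains a multiple of $((1-\alpha)P^*,Q^*)$. By linear independence it contains no line, so it has a vertex. This vertex solves a nonsingular $d\times d$ subsystem whose entries and right sides are bounded by 1.

Expand the determinant of any $d\times d$ subsystem along the $n$ numerator columns. The result is a homogeneous polynomial in the $a_x,b_x$, affine in each variable. Distinct terms of the expansion give distinct monomials, and each coefficient is, up to sign, a product of two Vandermonde determinants. Every nonzero coefficient therefore has modulus at least $h^{d^2}$.

Suppose such a polynomial has degree $k$ and a coefficient $c\ne0$. Its modulus is less than $|c|(\alpha\mu)^k$ with probability at most $2k\mu$. To see this, write it as $tS_1+S_0$, where $t$ is a variable of the monomial in question. Given the other variables, the event $|tS_1+S_0|<\alpha\mu|S_1|$ has probability at most $2\mu$, and induction applies to $S_1$.

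There are at most $(3|X|)^d\le(9/h)^d$ subsystems. Hence, for some choice of the $a_x,b_x$, every nonsingular subsystem has determinant of modulus at least $h^{d^2}(\alpha\mu)^d$. By Cramer's rule, the coordinates of the vertex are then bounded by $1/\eta$. Multiplying it by $\eta$ gives a member of $\mathscr R_\eta$ with $|R-R^*|\le2\alpha=\beta/2$.

The family of Lemma 2, with $\beta/2$ in place of $\beta$ and $B$ as before, consequently tracks $\mathscr R_0$ with tolerance $\beta$. Since $\log(1/\eta)\le Cd^2\log(4d/(h\beta))$, the proof ends as for Theorem 3. ∎

We next return to the algorithm of [9], with $L=U=\varnothing$. For $Y\subseteq X$, let $\rho(Y)$ be the infimum of the errors on $Y$ over all $z\in Z$ with $Q\ge\eta$ on $Y$. At stage $k$ that algorithm has a subset $X_k$. It requires an approximation $R_k$, with $\max|q_i|=1$ and $Q_k\ge\eta$ on $X_k$, whose error $\Delta_k$ on $X_k$ satisfies
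$$\rho(X_k)\le\Delta_k\le\rho(X_k)+\delta.\tag{11}$$
It stops if $Q_k\ge\eta$ and $W|f-R_k|\le\Delta_k+\beta$ throughout $X$. Otherwise $X_{k+1}$ contains a point violating one of these inequalities.

For $k\ge1$, one has $X_k\subseteq X_{k+1}$ except at a *discard*, which occurs when $\Delta_k>\max(\Delta_{k-1},\Delta_{k-2})+\beta$, with $\Delta_{-1}=0$. Lemma 1 of [9] implies the following when $\delta<\beta$. If $j$ discards occur at stages $k\ge2$, and the last is followed by an exchange without a discard, then $j(\beta-\delta)\le\rho(X)$.

**Theorem 5.** *Let $X$, $h$, and the bases be as in Theorem 4. Suppose $L=U=\varnothing$, $0<\eta\le1/4$, and $\delta<\beta$, and let $f$ and the tolerances be scaled so that $|f|+(\rho(X)+\delta)/W\le1$. Then approximations $R_k$ satisfying* (11) *can be chosen, using only the data on $X_0,\dots,X_k$, so that the algorithm of* [9] *stops within*
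$$\frac{Cd^2}{\delta(\beta-\delta)}\log\Bigl(\frac d\delta\log\frac1{h\eta}\Bigr)$$
*stages.*

*Proof.* Let $\lambda_k$ be the least multiple of $\delta/2$ exceeding $\rho(X_k)$. Divide the run into maximal *phases*, in which the subsets increase and $\lambda_k$ has a constant value $\lambda$. Each discard raises $\Delta_k\in[0,1]$ by more than $\beta$, so at most $1/\beta$ discards occur consecutively. With the quoted lemma, this bounds the total number of discards by $C/(\beta-\delta)$. While the subsets increase, $\lambda_k$ does not decrease. Hence there are at most $C/(\delta(\beta-\delta))$ phases.

Take the family of Lemma 2 with tolerance $\delta/2$ and $B=mn(2/h)^{n-1}$. As in Theorem 3, we can arrange that
$$2(d+1)\log(2^{11d}|\mathscr E|)<T\le Cd^2\log\Bigl(\frac d\delta\log\frac1{h\eta}\Bigr).$$
Begin each phase with an empty history and weight 1 on each rule, and maintain a centerpoint $z$ of the proposals. At stage $k$, as long as $z$ is not $(\lambda,\delta/2)$-acceptable at some $x\in X_k$, perform an *update*: halve the weights of the rules whose proposals are unacceptable there, append $x$ to the history, and recompute $z$. Once $z$ is acceptable on $X_k$, divide it by $\max|q_i|$ to obtain $R_k$. This approximation satisfies (11).

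A phase cannot contain $T$ updates. Suppose otherwise, and let $X_k$ be the subset in use at the $T$th update. It contains the whole history. Some $z^*\in Z$ has $Q^*\ge\eta$ and error at most $\lambda$ on $X_k$, and the scaling gives $|R^*|\le1$ there. Lagrange interpolation gives $|p_i^*|\le B$, after $P^*$ is replaced by its interpolant of least degree if $|X_k|<n$. By Lemma 2 applied to $X_k$, some rule retains weight at least $2^{-11d}$. But each update multiplies the total weight by at most $1-1/(2(d+1))$, which contradicts the choice of $T$.

Finally, the violating point placed in $X_{k+1}$ has either $Q_k<\eta$ or error greater than $\Delta_k+\beta>\lambda+\delta/2$. In either case $z$ is unacceptable there. Thus every stage of a phase after the first requires an update, and a phase has at most $T$ stages. ∎

The doubly logarithmic order persists for generalized rational functions, with no Haar condition. In this case the rules use the values of the bases throughout $X$, although they do not use $f,W,l,u$.

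**Theorem 6.** *Suppose $X\subseteq[-1,1]$ and all the $\phi_i,\psi_i$ are restrictions of real-analytic functions on $[-1,1]$. For suitable rules, the algorithm stops after at most*
$$c\log\Bigl(\frac2{\beta\delta}\log\frac1\eta\Bigr)$$
*searches, where $c$ depends only on $X$ and the bases. Its output has $Q\ge\eta$ on $X$ and satisfies* (2) *with $\rho=\rho_\eta$.*

*Proof.* In this proof $c$ denotes constants with the stated dependence. The set $\mathscr R_\eta$ is closed and convex. It is bounded independently of $\eta$, since $|P|\le\sum|\psi_i|$ at $n$ points on which the $\phi_i$ are independent.

Choose a bounded convex complex neighborhood $\Omega$ of $[-1,1]$ on whose closure the bases are analytic. For $z\ne0$, the function $H=Q+iP$ is not identically zero. By compactness, the unit sphere is covered by finitely many closed balls, each with a contour in $\Omega$ surrounding $[-1,1]$ on which none of the corresponding functions $H$ vanishes. The number of enclosed zeros $w_k$ is constant on each ball; let $J\ge1$ bound these numbers. For $z/|z|$ in one of the balls, the residue theorem gives
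$$\frac{H'(x)}{H(x)}=\sum_k\frac1{x-w_k}+\frac1{2\pi i}\oint\frac{H'(\zeta)}{H(\zeta)}\frac{d\zeta}{\zeta-x}.$$
The last term is the logarithmic derivative of the zero-free factor $H/\prod(x-w_k)$. It is Lipschitz in $z/|z|$, uniformly for $x\in[-1,1]$.

Put $\alpha=\beta/(8J+4)$. For $z^*\in\mathscr R_\eta$, with corresponding $H$ and $w_k$, we obtain
$$\arctan R^*(x)\equiv\theta(x)+\sum_k\arg(x-w_k)\pmod\pi\qquad(x\in X),\tag{12}$$
where $\theta$ is the argument of the zero-free factor. Rounding $z^*/|z^*|$ and $\theta(0)$ shows that $\theta$ is uniformly within $\alpha$, modulo $\pi$, of a function $\theta_0$ from a fixed list of size at most $(c/\alpha)^c$. Also, $|H|\ge\eta$ on $X$ and $|H'|\le c$ on $\Omega$, so $\eta/c\le|x-w_k|\le c$ for $x\in X$.

Say that a nonreal $w_k$ has been *located* when a number $\hat w_k$ with $|\hat w_k-w_k|\le\alpha|\operatorname{Im}w_k|$ is known. A rule maintains the estimate
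$$\hat\theta(x)=\theta_0(x)+\sum_{\text{located}}\arg(x-\hat w_k).$$
Let $\mathscr D(x)$ consist of those $z\in\mathscr R_\eta$ for which $\arctan R(x)$ is within $\beta/4$ of $\hat\theta(x)$ modulo $\pi$. Since $|R(x)|\le1$, this condition confines $R(x)$ to a closed interval, possibly empty, of length at most $\beta$. Hence $\mathscr D(x)$ is compact and convex, and any two of its members match at $x$.

A located zero contributes an error of at most $2\alpha$, modulo $\pi$, to the estimate of (12). So does an omitted zero with $|\operatorname{Im}w_k|\le\alpha|x-w_k|$. Thus, if $z^*\notin\mathscr D(x)$, some zero not yet located satisfies $\alpha|x-w_k|<|\operatorname{Im}w_k|$. It can be located by specifying $w_k-x$ with relative error $\alpha^2$. This requires a choice from a fixed list of at most $c\alpha^{-4}\log(1/\eta)$ offsets.

The rule proceeds as follows. If $\bigcap_{x\in X}\mathscr D(x)$ is empty, Helly's theorem provides at most $d+1$ points, selected by a fixed convention, whose sets have empty intersection. One of these sets omits $z^*$, so a new zero can be located from that point. The rule repeats this until the intersection is nonempty, and then proposes a member of it. If the proposal fails to match $z^*$ at $x_j$, then $z^*\notin\mathscr D(x_j)$, and a new zero is located from $x_j$ before the next proposal.

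At most $J$ zeros are located. The rule is determined by $\theta_0$ and, for each location, an offset together with an index in the history or in the selected Helly set. Assigning the proposal 0 whenever such instructions cannot be carried out, we obtain a family that $(T,J)$-tracks $\mathscr R_\eta$ and satisfies
$$\log|\mathscr E|\le c\log\bigl((2T/\beta)\log(1/\eta)\bigr).$$
Lemma 1 completes the proof, as in Theorem 3. ∎

## 4. Examples and Conclusions

Throughout this section, $W=1$ and $L=U=\varnothing$.

**Example 1.** The choice among nearly best approximations matters. Let $X=[-1,1]$, $f=0$, $n=1$, $m=3$, and $\beta+\delta<1$. For $|c|\le1/2$, the function
$$R_c(x)=\frac{\eta}{(x-c)^2+\eta}$$
has a normalized denominator that is at least $\eta$. It equals 1 at $c$ and is at most $\delta$ when $|x-c|\ge\sqrt{\eta/\delta}$. As long as $|X_k|<\frac12\sqrt{\delta/\eta}$, some $R_c$ therefore satisfies (11), and the search may bring in the single point $c$. The hypotheses of [9, Theorem 3] thus allow at least $\frac12\sqrt{\delta/\eta}-|X_0|$ stages, where $\eta$ is the bound imposed on the subsets.

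The next two examples concern any deterministic method that knows $X$ and the bases, learns about $f$ only from searches, and must attain error at most $\rho_\eta+1/5$. We take $\gamma=0$. The search is free to choose which unacceptable point it returns.

**Example 2.** In the polynomial case, fix $r\ge1$, $m\ge2r+1$, and $n\ge2r-1$. For small $\eta$, let $N$ be the largest integer with
$$10^{-4N}\bigl(20(r+1)^2\bigr)^{-r}\ge\eta.$$
Let $X$ consist of the points $x_{ij}=(i+100^{-j})/(r+1)$, where $1\le i\le r$ and $1\le j\le N$. For $\nu\in\{1,\dots,N\}^r$, put $f_\nu(x_{ij})=1/2$ if $j>\nu_i$, and $f_\nu(x_{ij})=0$ otherwise.

With $a_i=i/(r+1)$ and $t_i=100^{-\nu_i}/(10(r+1))$, consider
$$R_\nu(x)=\frac12\sum_{i=1}^r\frac{t_i^2}{(x-a_i)^2+t_i^2}.$$
At $x_{ij}$, the $i$th summand is within $1/101$ of $2f_\nu(x_{ij})$, and the others total less than $10^{-5}$. The denominator $5^{-r}\prod((x-a_i)^2+t_i^2)$ has coefficients bounded by 1 and is at least $\eta$ on $X$. Hence $\rho_\eta\le1/100$. Distinct functions $f_\nu$ differ by $1/2$ somewhere, so a correct output determines $\nu$.

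Given $(z,\Delta)$, take for each $i$ the largest $j$ at which the data value $1/2$ would make $z$ unacceptable, and the smallest $j$ at which the value 0 would do so, when these exist. If $z$ is unacceptable anywhere for $f_\nu$, one of these points, with its stated value, is a valid answer. Counting a pass, each search thus needs at most $2r+1$ different answers. Distinguishing the $N^r$ functions requires, in the worst case, at least
$$\frac{r\log N}{\log(2r+1)}\sim\frac r{\log(2r+1)}\log\log\frac1\eta\qquad(\eta\to0)$$
searches. The set $X$ contains $n$ points whose separation is independent of $\eta$, and all its gaps are at least $100^{-N}/(r+1)$. Since also $\rho_0\le\rho_\eta$, the order in $\eta$ in Theorem 3 and the order in $h$ in Theorem 4 are both optimal for $m\ge3$.

**Example 3.** Let $X$ be the square grid of spacing $h$ in $[0,1]^2$. Take quadratic numerators and denominators, and let $\eta=h^2/4$. For a cell center $c$, put
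$$R_c(x)=\frac{(x_1-c_1)(x_2-c_2)}{|x-c|^2/2}=\sin2\theta,$$
where $\theta$ is the direction of $x-c$. This function belongs to $\mathscr R_\eta$. Let $f_c$ be $R_c$ rounded to the nearest multiple of $1/2$, with ties rounded toward zero. Then $\rho_\eta\le1/4$.

At the corners of its own cell, $f_c$ takes both values $\pm1$. If $c'$ differs from $c$ in both coordinates, $f_{c'}$ does not change sign on those corners. The two functions therefore differ by at least 1 somewhere, and no output is correct for both.

We maintain an open disk in the square such that all answers so far are valid for every cell center in it. Let its radius be $s$, and consider a search with $(z,\Delta)$. If $z$ is acceptable throughout $X$ for every center in the concentric disk of radius $s/2$, pass $z$ and retain that disk. Otherwise choose a center $c$ in that smaller disk and a point $x$ where $z$ is unacceptable for $f_c$, and return $x$ with $f_c(x)$.

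The circle is partitioned into finitely many arcs of positive length on which the rounded value of $\sin2\theta$ is constant. Hence this answer is valid for every center in an open convex sector with apex $x$, whose closure contains $c$ and whose angle is bounded below. The part of the sector within distance $s/2$ of $c$ contains a disk of radius $\alpha s$, where $\alpha\in(0,1/2]$ is an absolute constant. Retain this disk.

Each search multiplies the radius by at least $\alpha$. The method cannot stop while the radius is at least $3h$, since the disk then contains two centers differing in both coordinates. It therefore needs a number of searches of order at least $\log(1/h)$, which is also the order of $\log(1/\eta)$ and of $\log|X|$.

In conclusion, for bounded quotients of polynomials in one variable, with fixed degrees, $m\ge3$, and fixed small tolerances, the optimal worst-case number of searches for deterministic methods has order $\log\log(1/\eta)$. No such bound holds in two variables. The dependence on $d$ remains open, since the coefficient of $\log\log(1/\eta)$ is at most of order $d^2$ and, for $m$ and $n$ comparable, at least of order $d/\log d$. The family in Lemma 2 is exponentially large in $d$, and we make no claim of practical efficiency for it. It would be of interest to obtain the same count with polynomial work between searches.
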